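# Limits of two-step quantile-regression clustering for panel data

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C21, C23

**Keywords:** Fixed effects; Latent groups; Lower bound; Panel data; Quantile regression

## Abstract

Zhang, Wang and Zhu (2019) cluster $N$ units observed for $T$ periods by estimating each intercept from the unit's own data and then fitting group slopes by pooled quantile regression. We determine how accurate such slopes can be, assuming bounded covariates, Lipschitz error densities, geometric mixing, separated groups and $N$ at most polynomial in $T$. Under a version of the original conditions the error is $o_p(T^{-1/4})$. This exponent is exact: a panel satisfying all the published assumptions has error $T^{-1/4-o(1)}$ when $\log N\asymp\log T$, which contradicts the published normal limit. If the inverse unit-level Jacobians are also bounded in mean square, the intended linear expansion holds when $N^2/T\to0$. When $N^2/T\to\infty$, no bounded rule for estimating the intercepts unit by unit gives $\sqrt{NT}$-consistent slopes uniformly over this class. Refitting intercepts and slopes jointly does so whenever $N(\log T)^2/T$ is bounded.

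## 1. Introduction

Grouped panel models pool units that share a slope, with the aim of improving the estimation error from $T^{-1/2}$ to $(NT)^{-1/2}$; see Lin and Ng (2012) and Bonhomme and Manresa (2015). In quantile regression the fixed effects cannot be differenced out. Zhang, Wang and Zhu (2019), henceforth ZWZ, therefore estimate each intercept separately and hold it fixed while estimating memberships and slopes. Their normal limit is stated under $N^2(\log N)^3/T\to0$.

The same restriction once appeared for the joint fixed-effects estimator, where it turned out to be an artifact of the proof. One might expect that the two-step condition can likewise be relaxed to roughly $N/T\to0$. In this paper we show that it cannot when the strength of identification is controlled on average across units, as it is in ZWZ.

We first show that the published assumptions allow the slope error to be $T^{-1/4-o(1)}$, and that this exponent is exact. We then add a bound on the average squared inverse Jacobian, which restores the linear expansion under $N^2/T\to0$. Our main result is that this growth condition is sharp for every bounded unit-by-unit first step, including bias-corrected, jackknifed and smoothed ones. Under a polynomial identification condition with exponent $\gamma\in(0,1/2]$, the best worst-case error for $N^2/T\to\infty$ is $T^{-(1+\gamma)/2}$, up to a logarithmic factor. Finally, one joint refit on the estimated groups removes the obstruction. All results take $N$ at most polynomial in $T$ and use the regularity conditions of Section 3.

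Three lines of earlier work are relevant. The first concerns joint estimation. Kato et al. (2012) required $N^2(\log N)^3/T\to0$. Galvao et al. (2020) weakened this to $N/T\to0$ up to logarithms, with conditional densities bounded away from zero. Chiang and Wu (2026) and Arellano et al. (2026) derived the bias of order $1/T$ and corrected it.

The second concerns two-step and averaging estimators. Besstremyannaya and Golovan (2019) and Chen and Huo (2019) pointed out a neglected bias in the estimator of Canay (2011). Chen and Huo also argued that $N^2/T\to0$ is needed there, but from an upper bound on a remainder. Volgushev et al. (2019) and Chen et al. (2019) showed that simple averages of quantile estimators can fail once, in our notation, $N$ reaches order $T$. These results concern particular estimators. Our obstruction begins at $N\asymp\sqrt T$ and covers a whole class of first steps.

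The third supplies ideas for the proofs. Knight (1998) studied quantile estimators with irregular densities, and Hirano and Porter (2012) showed that nondifferentiability precludes locally unbiased estimation. Polynomial approximation was used for lower bounds by Lepski et al. (1999) and Cai and Low (2011).

Section 2 defines the estimators and Section 3 states the results. Section 4 gives the constructions, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Model and estimators

Fix $\tau\in(0,1)$, the number of groups $G$ and the covariate dimension $p$. The model is
$$y_{it}=\alpha_i+x_{it}'\beta_{g_i}+v_{it},\qquad P(v_{it}\le0\mid x_{it})=\tau. \tag{1}$$
Let $\psi_\tau(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $\mathcal A\subset\mathbb R$ and $\Theta\subset\mathbb R^p$ be compact and convex. The first step of ZWZ is
$$(\tilde\alpha_i,\tilde\beta_i)\in\arg\min_{\mathcal A\times\Theta}\sum_t\rho_\tau(y_{it}-a-x_{it}'b). \tag{2}$$
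The slopes $\hat\beta_g$ and memberships $\hat g_i$ then minimize
$$\sum_{i,t}\rho_\tau(y_{it}-\tilde\alpha_i-x_{it}'b_{k_i}) \tag{3}$$
over $b_1,\dots,b_G\in\Theta$ and $k_i\in\{1,\dots,G\}$. Statements about them are understood up to relabeling.

More generally, a *first-step rule* is a measurable map $\phi$ from one unit's $T$ observations to $\mathcal A$. It may depend on $N$, $T$, $\tau$ and the constants in the assumptions. Write $\phi_i$ for its value at unit $i$. With known memberships, the corresponding second step minimizes over $b\in\Theta$
$$\sum_{i:g_i=g}\sum_t\rho_\tau(y_{it}-\phi_i-x_{it}'b). \tag{4}$$
For comparison, the *joint refit* $\check\beta_g$ minimizes over $b\in\Theta$
$$\sum_{i:\hat g_i=g}\ \min_{a\in\mathbb R}\sum_t\rho_\tau(y_{it}-a-x_{it}'b). \tag{5}$$

## 3. Asymptotic properties

Throughout, $N,T\to\infty$ with $N\le T^C$. Distributions may change with $(N,T)$ provided the constants in the assumptions do not, so the upper bounds are uniform.

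Let $F_i(\cdot|x)$ and $f_i(\cdot|x)$ be the conditional distribution function and density of $v_{it}$, and let $z_{it}=(1,x_{it}')'$. Define
$$A_i=E[f_i(0|x_{i1})z_{i1}z_{i1}']=\begin{pmatrix}f_i(0)&J_{i1}'\\J_{i1}&J_{i2}\end{pmatrix},\qquad R_i(\delta)=E\int_0^{z_{i1}'\delta}\{F_i(u|x_{i1})-\tau\}\,du.$$
Let $\lambda_i$ be the smallest eigenvalue of $A_i$, and let $e_1,e_2,\dots$ be the coordinate vectors. Put
$$x_{it}^*=x_{it}-J_{i1}e_1'A_i^{-1}z_{it},\qquad H_i=T^{-1/2}\sum_t\psi_\tau(v_{it})x_{it}^*.$$
A bar denotes the average over the $N_g$ units of group $g$, and $\Gamma_g$ is the average of $J_{i2}$ over that group.

### 3.1. The exact exponent under the original conditions

**Assumption 1.**

(a) Each $N_g\ge cN$, and distinct group slopes are at least $c$ apart. Each $(\alpha_i,\beta_{g_i})$ lies in $\mathcal A\times\Theta$, at distance at least $c$ from its boundary.

(b) Units are independent and $\|x_{it}\|\le C$. Each unit's process is stationary, with $\beta$-mixing coefficient at most $Ce^{-cj}$ at lag $j$.

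(c) The density $f_i(u|x)$ is continuously differentiable in $u$, and it and its derivative are bounded by $C$. The density of $(v_{i1},v_{i,1+j})$ given $(x_{i1},x_{i,1+j})$ is at most $C$ for all $j\ge1$. The marginal density satisfies $f_i(0)\ge c$.

(d) For each $\kappa>0$ there is $\epsilon_\kappa>0$ such that $R_i(\delta)\ge\epsilon_\kappa$ for all $i$ and $\|\delta\|\ge\kappa$.

(e) Each $A_i$ is nonsingular, $\Gamma_g\succeq cI$, and $N^{-1}\sum_iE\|x_{i1}^*\|^2\le C$.

These conditions follow Assumptions 1–2 of ZWZ, with convexity and interiority made explicit. For serially independent data, the moment bound in (e) follows from their Assumption 2(d).

**Theorem 1.**

*(i) Under Assumption 1, (3) recovers all memberships with probability tending to one, and $\hat\beta_g-\beta_g=o_p(T^{-1/4})$.*

*(ii) For every $\tau$ and $G$ there is a fixed sequence of units, with $p=1$ and serially independent observations, that satisfies Assumption 1 and all of Assumptions 1–2 of ZWZ, and has the following property. If $\log N\asymp\log T$, then for every $\varepsilon>0$ and every $g$,*
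$$P(\hat\beta_g-\beta_g\ge T^{-1/4-\varepsilon})\to1.$$

Membership recovery is due to ZWZ, and we include a short proof. Part (ii) with $T=N^3$ shows that their Theorem 2 and Corollary 1 fail under the assumptions printed in the article. In the example each fixed unit's own regression is $\sqrt T$-consistent, so pooling makes the rate worse.

**Remark 1.** With $J_{i0}=f_i(0)-J_{i1}'J_{i2}^{-1}J_{i1}$, block inversion gives
$$x_{it}^*=\{I+J_{i1}J_{i1}'J_{i2}^{-1}/J_{i0}\}x_{it}-J_{i1}/J_{i0}.$$
Equation (9) of ZWZ has a minus sign inside the braces. Our example satisfies their assumptions with either sign.

### 3.2. A valid expansion

**Assumption 2.**

(a) $N^{-1}\sum_i\lambda_i^{-2}\le C$.

(b) For a given $\gamma\in(0,1/2]$, $R_i(\delta)\ge c\|\delta\|^{1+1/\gamma}$ for all $i$ and $\|\delta\|\le1$.

For serially independent data, part (a) says that the first-step asymptotic variances are bounded on average. It implies Assumption 1(e). Part (b) quantifies Assumption 1(d).

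**Theorem 2.** *Let Assumptions 1 and 2(a) hold, and put $\Delta_g=\hat\beta_g-\beta_g-T^{-1/2}\Gamma_g^{-1}\bar H$.*

*(i) If $N^2/T\to0$, then $\Delta_g=O_p(T^{-3/4})=o_p\{(NT)^{-1/2}\}$ and $\hat\beta_g$ is $\sqrt{NT}$-consistent. If also $\max_i\lambda_i^{-2}=o(N)$, $\Gamma_g\to\Gamma$ and $N_g\operatorname{cov}(\bar H)\to V$, then*
$$\sqrt{N_gT}(\hat\beta_g-\beta_g)\xrightarrow{d}N(0,\Gamma^{-1}V\Gamma^{-1}).$$

*(ii) If Assumption 2(b) holds, then, whether or not $N^2/T\to0$, $\Delta_g=O_p(T^{-(1+\gamma)/2})$ and*
$$\hat\beta_g-\beta_g=O_p\{(NT)^{-1/2}+T^{-(1+\gamma)/2}\}.$$

### 3.3. Arbitrary first steps

**Theorem 3.** *Fix $\tau$, $G$ and $\gamma\in(0,1/2]$, and take $p=1$ and $\mathcal A=\Theta=[-1,1]$. There are constants for Assumptions 1–2, and a constant $\kappa>0$, for which the following holds.*

*Suppose $N^2/T\to\infty$. For all sufficiently large $T$ and every first-step rule $\phi$, there is a serially independent panel satisfying Assumptions 1–2 under which, with probability at least $1/20$, every minimizer $b$ of (4) for group 1 satisfies*
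$$|b-\beta_1|\ge\kappa\,\{T\log(N^2/T)\}^{-(1+\gamma)/2}. \tag{6}$$

Multiplied by $\sqrt{NT}$, the right side of (6) is at least $\kappa(N^2/T)^{1/4}\{\log(N^2/T)\}^{-3/4}$, which diverges. Hence no first-step rule gives uniform $\sqrt{NT}$-consistency, even with known memberships. By Theorem 2(ii), the ordinary first step (2) attains the best worst-case rate in this range up to the logarithm in (6).

At $\gamma=1/2$ that rate is $T^{-3/4}$, the power of $T$ in the remainder of ZWZ. As $\gamma\downarrow0$ it approaches $T^{-1/2}$, the rate for a single regular unit.

### 3.4. Joint refitting

Let $\Gamma_g^\star$ be the group average of $\Gamma_{(i)}^\star=J_{i2}-J_{i1}J_{i1}'/f_i(0)$.

**Theorem 4.** *If Assumption 1 holds and $\Gamma_g^\star\succeq cI$, then*
$$\check\beta_g-\beta_g=O_p\{(NT)^{-1/2}+T^{-1}\log T\}.$$

Since $\Gamma_{(i)}^\star\succeq\lambda_iI$, the rank condition follows from Assumption 2(a) by Jensen's inequality. It also holds in the example of Theorem 1. Thus, for $\sqrt T\ll N\le T/(\log T)^2$, the rate $(NT)^{-1/2}$ is attainable over the class in Theorem 3, although no estimator of the form (4) attains it.

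Theorem 4 serves as a benchmark, and its proof borrows the rank-score and decoupling ideas of Chiang and Wu (2026). Their sharper result for independent data requires equicontinuous density derivatives, which our examples lack.

## 4. Two constructions

Take $\mathcal A=\Theta=[-1,1]$ and $c_0=\min(\tau,1-\tau)/24$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Let $\ell$ be a smooth density supported on $[3,4]$.

For a $C^1$ function $w$ with $0\le w\le4$ on $[-3,3]$, and for $|m|\le c_0$, define
$$f_{w,m}(u)=c_0\chi(u)w(u)+(p_--m)\ell(-u)+(p_++m)\ell(u),$$
where $p_-=\tau-c_0\int_{-3}^0\chi w$ and $p_+=1-\tau-c_0\int_0^3\chi w$. Since $p_\pm\ge12c_0$, this is a density. On $[-2,2]$ its distribution function is
$$\tau-m+c_0\int_0^uw. \tag{7}$$
Write $F_*$ for the law with $w\equiv1$ and $m=0$.

We also use the $C^1$ ramp $h_a(u)=(u_+^2+a^2)^{1/2}-a$ for $a>0$. It satisfies $0\le h_a'\le1$, $0\le h_a(u)\le u_+$, and
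$$h_a(u)\ge u^2/(u+2a)\ge u/4\qquad(u\ge2a/3). \tag{8}$$

### 4.1. The panel for Theorem 1

Assign units to groups cyclically, set $\alpha_i=0$, and take distinct slopes in $[-1/2,1/2]$. The $k$th unit of a group has type $j$ if $2^j$ is the largest power of two dividing $k$.

For type 0, $x$ is uniform on $\{0,1\}$ and $v\sim F_*$ independently of $x$. For type $j\ge1$, put $s=s_j=2^{-j^2}$ and $d_j=2^{-j}$, and let $x$ be uniform on $\{s,1\}$. The error has law $F_*$ at $x=s$ and density $f_{w_j,0}$ at $x=1$, where
$$w_j(u)=h_{s^2}(-u)+s^2\chi(3u/s^2)+h_{s^2}(u-d_j).$$

At $x=1$, mass of order $s^4$ separates the quantile from a gap on its right. When $s^4\approx T^{-1/2}$, the sample quantile often crosses the gap. This moves the fitted intercept by about $sd_j$ and the unit's second-step score by about $s^2d_j$, always in the same direction.

### 4.2. The panels for Theorem 3

Put $C_1=3+4/\sqrt{c_0}$ and
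$$L=\lceil\log_2(N^2/T)\rceil,\quad q=c_0\sqrt{L/T},\quad \eta=\frac{q}{13C_1^2L},\quad d=\eta^\gamma,\quad n=\lfloor N\eta\rfloor.$$
Let $w(u)=\eta/d+h_{\sqrt\eta}(|u|-d)$, and let $\mu(m)$ be the $\tau$-quantile of $f_{w,m}$. By (7), $\mu$ is odd on $[-q,q]$ for large $T$.

In every unit, $x$ is uniform on $\{0,1\}$ and $y\sim F_*$ at $x=1$. At $x=0$, a *weak* unit has $y$ with density $f_{w,m}$, while a *regular* unit has $y-\mu(m)\sim F_*$. Both kinds have intercept $\mu(m)$ and slope $-\mu(m)$. For $\eta\le|m|\le q$, panel $P_m$ has $n$ weak and $N-n$ regular units, and panel $P_m'$ has only regular units.

Assumption 2(a) permits a fraction $\eta\approx T^{-1/2}$ of weak units. They therefore appear once $N$ exceeds about $\sqrt T$, which explains the threshold.

## 5. Discussion

Under our assumptions, (2)–(3) finds the groups, but its slopes can be much less accurate than the data allow. A remedy is to keep the memberships and compute (5) once. This preserves the computational advantage of the two-step method during the search over partitions.

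Both lower bounds use units whose conditional density at the quantile is small for some covariate value. Neither applies if $\inf_i\lambda_i$ is bounded away from zero. Theorem 3 is a worst-case result whose panel depends on $(N,T)$, and it does not cover first steps that share data across units. We have not determined whether a modified first step can attain the logarithmic gain allowed by (6).

## Appendix A. Technical proofs

### A.1. Preliminaries

The constants $c,C$ may change between lines. For $\delta=(a,b')'$ put
$$\Psi_i(\delta)=\nabla R_i(\delta),\qquad \hat\Psi_i(\delta)=\frac1T\sum_tz_{it}(1\{v_{it}<z_{it}'\delta\}-\tau),\qquad Z_i=\sqrt T(\hat\Psi_i-\Psi_i).$$
Then $E\hat\Psi_i=\Psi_i$, and $\hat\Psi_i$ is a subgradient of the unit's average loss. A subscript $x$ selects the last $p$ coordinates. By Assumption 1(c),
$$\|\Psi_i(\delta)-A_i\delta\|\le C\|\delta\|^2. \tag{A.1}$$
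Fix a cube $\mathcal D$, centered at zero, large enough to contain every $\delta$ used below.

**Lemma 1.** *Under Assumptions 1(b)–(c), there are variables $Y_i\ge1$ with $EY_i^k\le C_k$ for every $k$, such that for all $\delta\in\mathcal D$,*
$$\|Z_i(\delta)\|\le Y_i,\qquad \|Z_i(\delta)-Z_i(0)\|\le Y_iT^{-1/4}(1+\sqrt T\|\delta\|).$$

**Proof.** We use Theorem 2 of Merlevède et al. (2009). For a centered, stationary, geometrically strongly mixing sequence bounded by $M$, the sum $S_T$ satisfies
$$P(|S_T|\ge u)\le2\exp\Big\{-\frac{cu^2}{T\sigma^2+M^2+uM\log^2T}\Big\},$$
where $\sigma^2$ is the variance plus twice the sum of the absolute autocovariances. For bounded $M$ this gives $\|T^{-1/2}S_T\|_{L^k}\le C_k(\sigma+T^{-1/2}\log^2T)$.

Consider a bounded function of $(x,v)$ that vanishes unless $|v-z'\delta|\le Cs$. Its variance is at most $Cs$. Its lag-$j$ autocovariance is at most $C\min(s^2,e^{-cj})\le Cse^{-cj/2}$ in absolute value. Hence $\sigma^2\le Cs$.

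For $T^{-1/2}\le r\le C$, let $\omega(r)=\sup_{\|\delta\|_\infty\le r}\|Z_i(\delta)-Z_i(0)\|$. Chain along grids of mesh $r2^{-j}$, stopping at the first level $J$ with mesh at most $1/T$. Level $j$ has at most $C2^{j(p+1)}$ links, each of the above form with $s=r2^{-j}$. Within a final cell with vertex $\delta_0$, the oscillation of $Z_i$ is at most $C/\sqrt T$ plus $C$ times the absolute empirical process of $1\{|v-z'\delta_0|\le C/T\}$. Since $2^J\le CT$, for $k>4(p+1)$,
$$\|\omega(r)\|_{L^k}\le C_k\sum_{j\le J}2^{j(p+1)/k}\big(\sqrt{r2^{-j}}+T^{-1/2}\log^2T\big)\le C_k\sqrt r.$$
Now take
$$Y_i=1+\sup_{\mathcal D}\|Z_i\|+2T^{1/4}\sum_{j\ge0}2^{-j}\omega(2^jT^{-1/2}),$$
with the sum stopped at the first cube containing $\mathcal D$. ∎

Since $N\le T^C$, Lemma 1 gives $\max_iY_i=o_p(\sqrt T)$.

We use two facts about a convex function with subgradient selection $s(\cdot)$ and minimizer $u^*$ over a convex set.

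- **(C1)** $s(u)'(u^*-u)\le0$ for every $u$ in the set.
- **(C2)** If $u^*$ is interior and $\|s(u)-l(u)\|\le r(u)$ near $u^*$, with $l$ and $r$ continuous, then $\|l(u^*)\|\le Cr(u^*)$.

The first is the subgradient inequality. The second follows by applying the first at $u^*\pm\varepsilon e_j$ and letting $\varepsilon\downarrow0$.

Let $\delta_i=(a_i,b_i')'$ be the estimation error in (2). Apply (C1) at $t\delta_i$ and let $t\uparrow1$. With the convexity of $R_i$, this gives
$$R_i(\delta_i)\le\delta_i'\Psi_i(\delta_i)\le\|\delta_i\|Y_i/\sqrt T. \tag{A.2}$$
By Assumption 1(d), $\max_i\|\delta_i\|=o_p(1)$.

### A.2. Proof of Theorem 1(i)

Integrating $Z_i$ along rays shows that the empirical excess loss differs from $R_i$ by at most $CY_i/\sqrt T$ on $\mathcal D$. Up to a term free of $b$, unit $i$'s average loss in (3) at slope $b$ is therefore $R_i(0,b-\beta_{g_i})+o_p(1)$, uniformly in $i$ and $b$. Comparison with the true parameters gives
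$$N^{-1}\sum_iR_i(0,\hat\beta_{\hat g_i}-\beta_{g_i})=o_p(1).$$
By Assumptions 1(a) and 1(d), each true slope is within $o_p(1)$ of a fitted slope. Separation makes this correspondence one-to-one. With probability tending to one, every unit then strictly prefers its own group's fitted slope, so all memberships are correct.

On this event $\hat b=\hat\beta_g-\beta_g=o_p(1)$ minimizes a convex function with subgradient
$$S(b)=N_g^{-1}\sum_{i:g_i=g}\hat\Psi_{i,x}(a_i,b).$$
By (A.1), Lemma 1 and (C2),
$$\|\Gamma_g\hat b\|\le C\|\hat b\|^2+\frac CN\sum_i\big(\|J_{i1}a_i\|+a_i^2+Y_i/\sqrt T\big). \tag{A.3}$$

Write $f=f_i(0|x)$. Since $f_i(u|x)\ge f-C|u|$, for bounded $u$,
$$u\{F_i(u|x)-\tau\}\ge\tfrac12f|u|\min(|u|,f/C)\ge c(fu)^2.$$
Putting $u=z'\delta$ and taking expectations gives $\delta'\Psi_i(\delta)\ge c\|A_i\delta\|^2$. By (A.2),
$$\|A_i\delta_i\|\le C(\|\delta_i\|Y_i)^{1/2}T^{-1/4}.$$
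Let $\nu_i=\|J_{i1}\|\,\|A_i^{-1}e_1\|$, so that $\|J_{i1}a_i\|\le\nu_i\|A_i\delta_i\|$. The first coordinate of $A_i\delta_i$ is $f_i(0)a_i+J_{i1}'b_i$. Multiplying it by $a_i$ shows that $a_i^2\le C(1+\nu_i)\|A_i\delta_i\|$.

Finally, $R_i(\delta)\le C\delta'E[zz']\delta$, so Assumption 1(d) gives $E[zz']\succeq cI$. Thus $\nu_i^2\le CE\|x_{i1}-x_{i1}^*\|^2$, whose average is bounded. The last term of (A.3) is therefore $o_p(T^{-1/4})$, and so is $\hat b$. ∎

### A.3. Proof of Theorem 1(ii)

*Verification of the assumptions.* The densities in Section 4.1 and their derivatives are uniformly bounded, and $f_i(0)\ge c_0/2$. The dependence conditions hold by independence.

Each $w_j(0)$ is positive, and $w_j(u)\to|u|$ uniformly as $j\to\infty$. The map $(a,b)\mapsto(a+s_jb,a+b)$ has a uniformly bounded inverse. These facts give Assumption 1(d), which is Assumption 1(e) of ZWZ.

For type $j\ge1$,
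$$J_{i1}=c_0s(1+s)/2,\qquad J_{i2}=c_0s^2,\qquad J_{i0}=c_0(1-s)^2/4.$$
Hence $x_{it}^*$ is uniformly bounded with either sign in Remark 1. For type 0, $|x_{it}^*|=1$.

Type $j$ has limiting frequency $2^{-j-1}$. The averages in Assumptions 1(f), 2(b) and 2(d) of ZWZ have bounded terms, so they converge, uniformly in the slope in the case of 1(f). Type 0 makes their limits positive. It also gives $\Gamma_g^\star\ge c$.

*A one-sided score bound.* Work on the event that the groups are recovered and all $\delta_i$ are small enough to be interior. For a unit of type $j\ge1$, the numbers $u_0=a_i+sb_i$ and $u_1=a_i+b_i$ are sample quantiles of the errors at the two design points. Let $F_j$ denote the error law at $x=1$. By (C2), $\|\Psi_i(\delta_i)\|\le CY_i/\sqrt T$, and hence
$$|F_*(u_0)-\tau|+|F_j(u_1)-\tau|\le CY_i/\sqrt T.$$
By (8), $w_j(u)\ge c(s^2+|u|)$ for $u\le0$. Therefore
$$|u_0|+s^2(u_1)_-+(u_1)_-^2\le CY_i/\sqrt T.$$
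From $a_i=(u_0-su_1)/(1-s)$ we obtain
$$(a_i)_+\le2|u_0|+2s(u_1)_-,\qquad (a_i)_-\ge s(u_1)_+-2|u_0|.$$
It follows that
$$\begin{aligned}\Psi_{i,x}(a_i,0)&=\tfrac12\{c_0sa_i+F_j(a_i)-\tau\}\\&\le C\{s(a_i)_++(a_i)_+^2\}-\tfrac12c_0s(a_i)_-\\&\le CY_i/\sqrt T-\tfrac12c_0s^2(u_1)_+.\end{aligned}$$
For type 0 the same score is at most $CY_i/\sqrt T$. Consequently,
$$S(b)\le C|b|+C\bar Y/\sqrt T-\frac{c_0}{2N_g}\sum s^2(u_1)_+, \tag{A.4}$$
where the sum runs over the units of positive type in the group.

*The critical type.* Let $j$ be the least positive integer with $s_j^4\le T^{-1/2}$. Then $j=O(\sqrt{\log T})$ and $s_j^2\ge4^{-2j}T^{-1/4}$. For a unit of this type, the event
$$\sum_t1\{x_{it}=1\}(1\{v_{it}<d_j\}-\tau)<0$$
forces $u_1\ge d_j$. The summands are independent and bounded, with mean at most $s_j^4\le T^{-1/2}$ and variance bounded below. By the Berry–Esseen theorem, the event has probability at least $c$.

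There are at least $N_g2^{-j-1}-1\to\infty$ independent units of this type. With probability tending to one, the term subtracted in (A.4) is therefore at least $c2^{-j}s_j^2d_j=T^{-1/4-o(1)}$. Thus $S(T^{-1/4-\varepsilon})<0$, and (C1) gives $\hat b\ge T^{-1/4-\varepsilon}$. ∎

### A.4. Proof of Theorem 2

Define
$$\zeta_i=|a_i+e_1'A_i^{-1}\hat\Psi_i(0)|+a_i^2+Y_iT^{-3/4}(1+\sqrt T|a_i|).$$
We have $\hat\Psi_{i,x}(0)-J_{i1}e_1'A_i^{-1}\hat\Psi_i(0)=-H_i/\sqrt T$. So (A.1), Lemma 1 and (C2) give, with probability tending to one,
$$\|\Gamma_g\hat b-\bar H/\sqrt T\|\le C\big(\bar\zeta+\|\hat b\|^2+\bar YT^{-1/4}\|\hat b\|\big). \tag{A.5}$$
The $H_i$ are independent and centered, with $E\|H_i\|^k\le C_k\lambda_i^{-k}$. Hence $\bar H=O_p(N^{-1/2})$. If $\bar\zeta=O_p(T^{-1/2})$, then (A.5) first gives $\hat b=O_p(T^{-1/2})$, and then $\Delta_g=O_p(\bar\zeta+T^{-3/4})$. It remains to bound $\bar\zeta$.

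For a unit vector $u$, the function $t\mapsto u'\Psi_i(tu)$ is nondecreasing and at least $\lambda_it-Ct^2$. It is therefore at least $\frac12\lambda_i\min(t,c\lambda_i)$ for $t\ge0$.

Let $\mathcal E_i=\{Y_i<c_1\lambda_i^2\sqrt T\}$, with $c_1$ small. On $\mathcal E_i$, (A.2) gives $\|\delta_i\|\le2Y_i/(\lambda_i\sqrt T)$, the minimizer is interior, and $\lambda_i^{-1}\le CT^{1/4}$. By (C2),
$$\|A_i\delta_i+\hat\Psi_i(0)\|\le C\{\|\delta_i\|^2+Y_iT^{-3/4}(1+\sqrt T\|\delta_i\|)\}\le CY_i^2\lambda_i^{-1}T^{-3/4}.$$
Thus
$$\zeta_i\le CY_i^2\lambda_i^{-2}T^{-3/4}\quad\text{on }\mathcal E_i. \tag{A.6}$$

For (i), Markov's inequality gives
$$P\Big(\bigcup_i\mathcal E_i^c\Big)\le\frac CT\sum_i\lambda_i^{-4}\le\frac CT\Big(\sum_i\lambda_i^{-2}\Big)^2\le\frac{CN^2}T\to0.$$
So $\bar\zeta=O_p(T^{-3/4})$. Normality follows from Lyapunov's theorem, because $N^{-2}\sum_i\lambda_i^{-4}\le C\max_i\lambda_i^{-2}/N\to0$.

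For (ii), Assumption 2(b) extends to $\mathcal D$ by convexity. With (A.2) it gives $\|\delta_i\|\le C(Y_i/\sqrt T)^\gamma$, and hence
$$\zeta_i\le CY_i^2T^{-\gamma/2}+Y_i/(\lambda_i\sqrt T).$$
On $\mathcal E_i^c$ the ratio $Y_i/(c_1\lambda_i^2\sqrt T)$ is at least one. Multiplying the first term by this ratio and the second by its square root yields $\zeta_i\le CY_i^3\lambda_i^{-2}T^{-(1+\gamma)/2}$. By (A.6) the same bound holds on $\mathcal E_i$. Averaging and taking expectations completes the proof. ∎

### A.5. Proof of Theorem 3

It suffices to take $G=1$. For larger $G$, use the construction with $\lfloor N/G\rfloor$ units in group 1. Fill the other groups, in nearly equal numbers, with type-0 units having fixed distinct slopes in $[1/4,1/2]$.

All statements below are for large $T$. We have $L=O(\log T)$, $\eta\asymp(TL)^{-1/2}$, $d\ge\sqrt\eta$, $L\to\infty$ and $L\le n\le2^L$.

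*Step 1: the panels satisfy the assumptions.* Put $\theta=1/\gamma-1\ge1$, so that $\eta/d=d^\theta$. By (8), $w(u)\ge|u|/8$ for $|u|\ge2d$. Hence $w(u)\ge c|u|^\theta$ on $[-2,2]$, and every subinterval of length $r$ has probability at least $cr^{\theta+1}$ under $f_{w,m}$.

Also $c_0\int_0^{d+\sqrt\eta}w\le\eta$. For $\eta\le|m|\le q$, (7) therefore gives
$$d+\sqrt\eta\le|\mu(m)|\le2d+4\sqrt{|m|/c_0}\le(C_1-1)\,d\sqrt{|m|/\eta}. \tag{A.7}$$
In particular $\mu(m)\to0$ uniformly. Integrating the lower bound on interval probabilities gives Assumption 2(b).

By (8) and (A.7), $w(\mu(m))\ge\sqrt\eta/4$. Weak units thus have $\lambda_i^{-2}\le C/\eta$, and regular units have $\lambda_i^{-2}\le C$. Since $n\le N\eta$, Assumption 2(a) holds. The remaining conditions are immediate.

*Step 2: accuracy constrains the rule on weak units.* Let $\varepsilon=\kappa_0\eta d$, with $\kappa_0$ chosen below. Let $\mathcal S$ be the event that some minimizer of (4) is at distance less than $\varepsilon$ from $\beta=-\mu(m)$. Suppose, for a contradiction, that $\mathcal S$ has probability at least $19/20$ under every $P_m$ and $P_m'$.

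Put $U_i(b)=T^{-1}\sum_tx_{it}(1\{y_{it}<\phi_i+b\}-\tau)$. On $\mathcal S$, (C1) gives $\sum_iU_i(\beta-\varepsilon)\le0\le\sum_iU_i(\beta+\varepsilon)$. By monotonicity,
$$\Big|\sum_iU_i(\beta)\Big|\le\sum_i\{U_i(\beta+\varepsilon)-U_i(\beta-\varepsilon)\}.$$
Partition $[-2,2]$ into cells of length $2\varepsilon$, the last possibly shorter. Whatever $\phi_i$ is, the $i$th summand is at most $2/T$ times the largest cell count among the unit's observations with $x=1$. Each count is binomial with mean at most $T\varepsilon$. By the exponential moment bound, their maximum has mean at most
$$\log(1+2/\varepsilon)+(e-1)T\varepsilon\le2T\varepsilon.$$

For a weak unit, (7) and Lemma 1 give
$$|U_i(\beta)-\tfrac12c_0\{\phi_i-\mu(m)\}|\le Y_i/\sqrt T.$$
Moreover $n/\sqrt T=o(N\varepsilon)$, because $d\sqrt T\to\infty$. Under both panels, the variable
$$X=\sum_{\text{regular}}U_i(\beta)+\tfrac12c_0\sum_{\text{weak}}\{\phi_i-\mu(m)\}$$
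therefore satisfies $E[|X|1_{\mathcal S}]\le5N\varepsilon$. Consequently,
$$|Ee^{\mathrm isX}-1|\le\tfrac1{10}+5|s|N\varepsilon\le\tfrac15\qquad\text{for }|s|\le1/(50N\varepsilon).$$

The summands of $X$ are independent, so their characteristic functions do not vanish on this interval. Let $\Lambda_r$ and $\Lambda_w$ be the continuous logarithms, vanishing at zero, for a regular and a weak summand. By continuity, $N\Lambda_r$ and $(N-n)\Lambda_r+n\Lambda_w$ are the principal logarithms of $Ee^{\mathrm isX}$ under $P_m'$ and $P_m$. Each has modulus at most $1/4$. Hence $n|\Lambda_w|\le1/2$ and $|e^{\Lambda_w}-1|\le1/n$.

Set $t_0=8/(nd)$ and $\kappa_0=c_0/1600$. Since $n\ge N\eta/2$, the point $s=2t_0/c_0$ lies in the interval. Writing $E_m$ for expectation over one weak unit, we obtain
$$|E_m\sin(t_0\phi)-\sin(t_0\mu(m))|\le1/n.$$
By (A.7), $|t_0\mu(m)|\le C\sqrt L/n$, whose cube is at most $1/n$. Therefore
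$$|E_m\sin(t_0\phi)-t_0\mu(m)|\le2/n\qquad(\eta\le|m|\le q). \tag{A.8}$$

*Step 3: the expectation is close to a polynomial.* Relative to $m=0$, a weak unit has likelihood ratio $\prod_t(1+m\xi_t)$, where
$$\xi_t=(1-x_t)\big(1\{y_t>3\}/p_+-1\{y_t<-3\}/p_-\big).$$
Under $m=0$, the $\xi_t$ are independent, centered and bounded by $1/(12c_0)$. Products over distinct subsets of periods are orthogonal. For $|m|\le q$, the terms of degree above $L$ in $m$ thus have total squared $L^2$ norm at most
$$\sum_{k>L}\binom Tk\Big(\frac q{12c_0}\Big)^{2k}\le\sum_{k>L}\frac{(L/144)^k}{k!}\le\sum_{k>L}(e/144)^k\le4^{-L}.$$
By the Cauchy–Schwarz inequality, $E_m\sin(t_0\phi)$ is within $2^{-L}\le1/n$ of a polynomial in $m$ of degree at most $L$. Divide this polynomial by $t_0$ and call its odd part $Q$. Since $\mu$ is odd, (A.8) gives
$$|Q(m)-\mu(m)|\le3d/8\qquad(\eta\le|m|\le q). \tag{A.9}$$

*Step 4: no such polynomial exists.* The function
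$$D(m)=\frac{\eta\,Q(m)^2}{C_1^2d^2m}$$
is an odd polynomial of degree less than $2L$. By (A.7) and (A.9), $|D|\le1$ for $\eta\le|m|\le q$, and $D(\eta)\ge1/(4C_1^2)$.

Let $M=\max_{[-q,q]}|D|$. Bernstein's polynomial inequality (DeVore and Lorentz, 1993, Chapter 4) states that $|D'(m)|\le\deg(D)\,M/\sqrt{q^2-m^2}$. As $D(0)=0$,
$$|D(m)|\le\frac{3L\eta}qM=\frac{3M}{13C_1^2}\qquad(|m|\le\eta).$$
The maximum $M$ is therefore attained outside $[-\eta,\eta]$, so $M\le1$. Then $D(\eta)\le3/(13C_1^2)<1/(4C_1^2)$, a contradiction.

Since $\varepsilon=\kappa_0\eta^{1+\gamma}\asymp(TL)^{-(1+\gamma)/2}$, (6) follows. ∎

### A.6. Proof of Theorem 4

By Theorem 1(i) we may use the true groups. Fix a unit and a nonrandom slope deviation $b$ with $\|b\|\le T^{-1/2}$. The residuals $u_t=v_{it}-x_{it}'b$ have no ties almost surely. Put
$$\pi_t=\min\{1,(\tau T-\operatorname{rank}(u_t)+1)_+\},\qquad \dot x_t=x_{it}-J_{i1}/f_i(0).$$
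By linear programming duality, the profiled loss is the maximum of $T^{-1}\sum_t(\tau-\omega_t)u_t$ over $\omega\in[0,1]^T$ with $\sum_t\omega_t=\tau T$. The maximum is attained at $\pi$. Hence $W_i(b)=T^{-1}\sum_t(\pi_t-\tau)\dot x_t$ is a subgradient.

Let $j=\lceil\tau T\rceil$, and choose $k=O(\log T)$ so that the mixing coefficient at lag $k$ is at most $1/T$. The marginal error density is bounded below near zero. Applying Lemma 1 to the first coordinate of $\hat\Psi_i$ therefore gives
$$\min(|\xi|,1)\le CY_i/\sqrt T\qquad\text{for all }\xi\in[u_{(j)},u_{(j+2k+1)}]. \tag{A.10}$$
Since $\pi_t=1\{u_t<u_{(j)}\}$ for all but one $t$, (A.10) and Lemma 1 give $\|W_i(b)\|\le CY_i/\sqrt T$.

Let $\xi_t$ be the $j$th smallest of the residuals more than $k$ periods away from $t$. It lies in the interval in (A.10). Thus $\pi_t=1\{u_t<\xi_t\}$ for all but at most $2k+2$ periods.

The joint law of $(x_{it},v_{it})$ and $\xi_t$ is within $3/T$ in total variation of the product of its marginals. This follows from three uses of the mixing bound, applied to the distant past, period $t$ and the distant future. For nonrandom $a$, (A.1) gives
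$$E[\dot x_t(1\{u_t<a\}-\tau)]=\Gamma_{(i)}^\star b+O\{\min(a^2,1)+\|b\|^2\}.$$
With (A.10), these facts imply $EW_i(b)=\Gamma_{(i)}^\star b+O(T^{-1}\log T)$. By independence across units,
$$E\|\bar W(b)-\Gamma_g^\star b\|\le Cr,\qquad r=(NT)^{-1/2}+T^{-1}\log T.$$

Fix $K$ and use the $2p$ points $b=\pm Kr(\Gamma_g^\star)^{-1}e_l$, which eventually satisfy $\|b\|\le T^{-1/2}$. With probability at least $1-C/K$, $\|\bar W(b)-\Gamma_g^\star b\|\le Kr/(2\sqrt p)$ at all of them. Put $\check b=\check\beta_g-\beta_g$, and choose $l$ and the sign so that $\pm e_l'\check b\ge\|\check b\|/\sqrt p$. By (C1),
$$\frac{Kr\|\check b\|}{2\sqrt p}\le\bar W(b)'\check b\le\bar W(b)'b\le CK^2r^2.$$
Thus $\|\check b\|\le CKr$. ∎
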